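# Smoothed Bootstrap Approximation Beyond the Gaussian Barrier for the Intensity of a Poisson Point Process

Claude

*Autonomous unpublished manuscript*

A Poisson process on the unit interval has intensity $l\mu$, where $l\to\infty$ and $\mu$ is bounded away from zero and Hölder smooth of order $s\ge1$. The intensity is estimated using a bandwidth $h\to0$ and a symmetric, compactly supported density kernel with Lipschitz derivative. Every centered Gaussian approximation to the normalized error process leaves a remainder of order at least $(lh)^{-1/2}$. We avoid this barrier by coupling the smoothed bootstrap process directly with an independent copy of the true error process. Put $r_l=(l^{-1}\log l)^{s/(2s+1)}$. With a suitable pilot estimate and $h\ge l^{-1/2}$, the uniform remainder is of order $r_l(\log l)^{1/2}$. If also $h\le r_l^{1/s}$, then no resampling scheme attains a smaller order over the Hölder class. The percentile-$t$ band for the mean of the estimator has coverage error $O(r_l\log l)$ whenever $lh/\log l\to\infty$.

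KEY WORDS: Confidence band; Gamma process; Inhomogeneous Poisson process; Kernel estimation; Minimax rate; Strong approximation.

## 1. INTRODUCTION

Bootstrap confidence bands for a Poisson intensity were introduced by Cowling, Hall, and Phillips (1996), hereafter CHP, who built on the kernel estimator of Diggle (1985). Their main result, Theorem 4.2, shows that the normalized error process and its bootstrap version have leading terms with a common Gaussian distribution. Let the intensity be $l\mu$ and the bandwidth $h$, so that $m=lh$ is the local sample size. For $l^{-1/4+\xi}\le h\le l^{-\xi}$, their two remainders are bounded by $m^{-1/2}$ and $h^{1/2}$, up to arbitrarily small powers of $l$.

Later work has sharpened and extended such approximations. The construction of Komlós, Major, and Tusnády (1975) gives the rate $m^{-1/2}\log l$ for kernel processes, and Csörgő, Horváth, and Kokoszka (2000) obtained the corresponding rate for the bootstrapped empirical process. Multivariate Gaussian couplings are due to Rio (1994), Lachièze-Rey and Muirhead (2021), and Cattaneo and Yu (2024).

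The closest work to ours dispenses with the Gaussian intermediary. Neumann (1998) paired original and bootstrap samples directly in density estimation, an idea that we adopt. His bound contains the square root of the error of a pilot estimate, together with a term $m^{-1/2}\log l$. Cattaneo, Masini, and Underwood (2026) obtained non-Gaussian bootstrap couplings by matching moments. None of these results gives a remainder below $m^{-1/2}$.

We show that neither a centered Gaussian leading term nor Poisson resampling of the data points can pass that order. Resampling from a smooth pilot estimate can. Apart from logarithms, we obtain a remainder equal to the pilot error plus $m^{-1}$, with a smaller bound after studentizing. If $\mu$ is positive and has Hölder smoothness $s\ge1$, and $h\ge l^{-1/2}$, then the remainder is of order
$$(\log l)^{1/2}(l^{-1}\log l)^{s/(2s+1)}.$$
For $l^{-1/2}\le h\le(l^{-1}\log l)^{1/(2s+1)}$, this rate, including its logarithm, is minimax among all resampling schemes.

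A parallel literature treats only the distribution of the maximum (Chernozhukov, Chetverikov, and Kato 2014; Hall 1991, 1993; Koike 2024; Lopes and Masini 2026). Its error bounds decay as powers of the effective sample size, which here is $m$. We obtain a coverage error that is polynomially small in $l$ even when $m$ barely exceeds $\log l$ in order of magnitude.

Our coupling realizes both Poisson processes through gamma processes, which avoids the rounding errors that arise when counts are matched. The gamma processes are joined by the dyadic scheme of Komlós et al. (1975), applied between two gamma laws, and a feedback rule keeps them aligned in space. We also use the pathwise summation argument of Föllmer (1981), and the device of gaining regularity by moving Poisson points (see, e.g., Carlen and Pardoux 1990). The construction is one-dimensional.

Section 2 defines the procedures, Section 3 compares rates, and Section 4 states the theory. Proofs are in the Appendix.

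## 2. METHODOLOGY

### 2.1 Summary

Section 2.2 gives the estimator and our standing assumptions. Resampling and the pilot estimate are described in Section 2.3, and the confidence band in Section 2.4.

### 2.2 Estimate of Intensity

Let $\mathcal X=\{X_1,\dots,X_N\}$ be a Poisson process on $[0,1]$ with intensity $\lambda=l\mu$, where $l\to\infty$. Fix $R>1$ and $s\ge1$, and let $j$ be the largest integer strictly less than $s$. The class $\mathcal H_s$ consists of functions with $R^{-1}\le\mu\le R$, whose first $j$ derivatives are bounded by $R$, and which satisfy
$$|\mu^{(j)}(x)-\mu^{(j)}(y)|\le R|x-y|^{s-j}.$$
Thus $\mathcal H_1$ is a Lipschitz class, and $\mathcal H_s\subseteq\mathcal H_1$.

Put $m=lh$ and $L=\log l$, and let $\|\cdot\|$ be the supremum norm on $\mathcal I_\varepsilon=[\varepsilon,1-\varepsilon]$. We assume throughout that
$$h\to0,\qquad m/L\to\infty,\qquad h\le\varepsilon\le\tfrac14 .$$
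We also assume that $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has a Lipschitz derivative on the line. The quartic kernel is an example. Define
$$\hat\lambda(x)=h^{-1}\sum_iK\{(x-X_i)/h\},$$
$$Z=(h/l)^{1/2}(\hat\lambda-E\hat\lambda),\qquad T=h^{1/2}(\hat\lambda-E\hat\lambda)/\hat\lambda^{1/2}.$$
Where $\hat\lambda=0$, set $T=0$.

### 2.3 Methods for Bootstrapping

*Method 1.* Compute from $\mathcal X$ a continuous, nonnegative pilot estimate $\tilde\lambda$. Conditional on $\mathcal X$, let the resample $\mathcal X^*$ be a Poisson process with intensity $\tilde\lambda$.

*Method 2.* Conditional on $\mathcal X$, draw a Poisson number of points, with mean $N$, with replacement from $\mathcal X$.

Apart from edge effects, these are the first two methods of CHP, who allow the pilot its own kernel and bandwidth. Pilots with a separate bandwidth were also used by Härdle and Marron (1991) and by Borrajo, González-Manteiga, and Martínez-Miranda (2020). Define $Z^*$ and $T^*$ from the resample, centering at $E(\hat\lambda^*\mid\mathcal X)$.

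With $g=\tilde\lambda/\lambda$, we measure the pilot error by
$$\delta=\sup_x|g(x)-1|,\qquad\omega=\sup_{|x-y|\le h}|g(x)-g(y)|,$$
where $x,y\in[0,1]$. Note that $\omega\le2\delta$.

For explicit rates, put
$$b=(L/l)^{1/(2s+1)},\qquad r_l=b^s=\{L/(lb)\}^{1/2}.$$
Let $K_0$ be smooth and supported in $[0,1]$, with $\int K_0=1$ and $\int u^iK_0(u)\,du=0$ for integers $1\le i<s$. Let $\chi$ be Lipschitz, equal to 1 on $[0,\frac13]$ and to 0 on $[\frac23,1]$. Take $\tilde\lambda(x)$ to be the positive part of
$$b^{-1}\sum_i\Big[\chi(x)K_0\Big(\frac{X_i-x}b\Big)+\{1-\chi(x)\}K_0\Big(\frac{x-X_i}b\Big)\Big].\tag{1}$$
The one-sided kernels remove edge effects.

### 2.4 Confidence Bands

Let $\hat t$ be the $\alpha$ quantile of $\|T^*\|$ conditional on $\mathcal X$, and put
$$\mathcal B=\big\{(x,y):x\in\mathcal I_\varepsilon,\ |y-\hat\lambda(x)|\le\hat t\,\{\hat\lambda(x)/h\}^{1/2}\big\}.$$
This is the symmetric percentile-$t$ band of CHP, except that it is centered at $\hat\lambda$ rather than at $E(\hat\lambda^*\mid\mathcal X)$, as inversion of $\|T\|\le\hat t$ requires.

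## 3. NUMERICAL COMPARISON OF RATES

Table 1 evaluates the bounds of Section 4; it involves no simulation. An entry $a$ denotes the order $l^{-a}$, up to factors that grow more slowly than every power of $l$. A dash means that the relevant theorem does not apply.

*Table 1. Exponents of Approximation Error*

| $s$ | $h$ | CHP bootstrap remainder | Gaussian barrier | Remainder for $Z^*$ | Remainder for $T^*$ | Coverage error for $E\hat\lambda$ |
|---|---|---|---|---|---|---|
| 2 | $l^{-1/5}$ | 1/10 | 2/5 | 2/5 | 2/5 | 2/5 |
| 4 | $l^{-1/5}$ | 1/10 | 2/5 | 4/9 | 8/15 | 8/15 |
| 2 | $l^{-1/3}$ | – | 1/3 | 2/5 | 8/15 | 8/15 |
| 2 | $l^{-1/2}$ | – | 1/4 | 2/5 | 1/2 | 1/2 |
| 2 | $L^2/l$ | – | 0 | – | – | 2/5 |

The entries for $Z^*$ are minimax optimal. Undersmoothing, which CHP use to control bias, makes Gaussian approximation worse. It leaves the rate for $Z^*$ unchanged as long as $h\ge l^{-1/2}$.

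## 4. THEORY

By a *copy* we mean a Poisson process $\mathcal X^\dagger$ with intensity $\lambda$ that is independent of $\mathcal X$. Its error processes $Z^\dagger$ and $T^\dagger$ have, conditional on $\mathcal X$, exactly the distributions that the bootstrap seeks to estimate. Positive constants $c$ and $C$ do not depend on $l$, $h$, $\varepsilon$, or the choice of $\mu$ within its class. All statements are for sufficiently large $l$.

Our first result holds for an arbitrary pilot, including one tuned from the data.

**Theorem 4.1.** Use method 1, and assume that $\mu\in\mathcal H_1$ and $m\ge L^3$. Put
$$\rho=\omega L^{1/2}+\delta L^2m^{-1/2}+L^{5/2}m^{-1}.$$
For each $A>0$, the resample may be constructed jointly with a copy so that the following holds. On the event $\delta\le\frac12$, with probability at least $1-l^{-A}$ conditional on $\mathcal X$,
$$\|Z^*-g^{1/2}Z^\dagger\|+\|T^*-T^\dagger\|\le C\rho\tag{2}$$
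and
$$\|Z^*-Z^\dagger\|\le C(\delta L^{1/2}+L^{5/2}m^{-1}).\tag{3}$$

The next theorem gives the resulting rates and a matching lower bound. A *resampling scheme* is any rule that assigns to the data a conditional distribution for a continuous process $Z^*$. It may depend on $l$, $h$, $s$, and $R$, but not on $\mu$.

**Theorem 4.2.** (a) Use method 1 with pilot (1), and assume that $\mu\in\mathcal H_s$ and $m\ge L^3$. For each $k\ge1$ there is a joint construction with a copy such that
$$(E\|Z^*-Z^\dagger\|^k)^{1/k}\le C(r_lL^{1/2}+L^{5/2}m^{-1}),\tag{4}$$
$$(E\|T^*-T^\dagger\|^k\wedge1)^{1/k}\le C\{(h/b)\,r_lL^{1/2}+L^{5/2}m^{-1}\},\tag{5}$$
where the minimum in (5) is taken inside the expectation. If $h\ge l^{-1/2}$, then the right side of (4) is $O(r_lL^{1/2})$.

(b) Assume that $l^{-1/2}\le h\le b$. For every resampling scheme there is a $\mu\in\mathcal H_s$ such that, in every joint construction with a copy,
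$$E\|Z^*-Z^\dagger\|\ge c\,r_lL^{1/2}.$$

Part (b) limits every result of the form of Theorem 4.2 of CHP. Indeed, suppose that $Z=U+R_1$ and $Z^*=U^*+R_2$, where $U^*$ given $\mathcal X$ is distributed as $U$. Generate a copy from $U^*$ using the conditional law of $\mathcal X$ given $U$. This shows that $E\|R_1\|+E\|R_2\|\ge c\,r_lL^{1/2}$ for some $\mu\in\mathcal H_s$.

We now identify the barrier that (4) and (5) overcome.

**Theorem 4.3.** Assume that $\mu\in\mathcal H_1$, and let $x\in\mathcal I_\varepsilon$.

(a) If $Y$ is symmetrically distributed about zero, then $E|Z(x)-Y|\ge cm^{-1/2}$.

(b) Under method 2, if $Y$ is independent of $\mathcal X$, then $E|Z^*(x)-Y|\ge cm^{-1/2}$.

We have $r_lL^{1/2}=L(h/b)^{1/2}m^{-1/2}$. Hence the minimax rate lies below the barrier as soon as $h=o(b/L^2)$. When $h$ is small enough for the last term in (5) to dominate, the studentized remainder is the square of the barrier, apart from logarithms.

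Finally, we treat confidence bands. Here no condition on $h$ is needed beyond those of Section 2.2. Put
$$e_l=\min\{r_lL,\ (h/b)\,r_lL+L^3m^{-1}\}.$$

**Theorem 4.4.** Use method 1 with pilot (1), and assume that $\mu\in\mathcal H_s$. For each $A>0$, with probability at least $1-l^{-A}$,
$$\sup_{u,v}\big|P(v\le T^*\le u\text{ on }\mathcal I_\varepsilon\mid\mathcal X)-P(v\le T\le u\text{ on }\mathcal I_\varepsilon)\big|\le Ce_l.\tag{6}$$
Uniformly in $0<\alpha<1$,
$$P\{(x,E\hat\lambda(x))\in\mathcal B,\text{ all }x\in\mathcal I_\varepsilon\}=\alpha+O(e_l).\tag{7}$$
If $E\hat\lambda$ is replaced by $\lambda$, then (7) holds with the additional error $O\{(mL)^{1/2}h^{\min(s,2)}\}$.

When $m=o\{(r_lL)^{-1}\}$, the error in (7) is smaller even than the second-order rate $m^{-1}$. When $m$ is a power of $L$, it is smaller than every power of $m^{-1}$.

## 5. CONCLUSIONS

The accuracy of the smoothed bootstrap is not limited by that of the normal approximation. For $l^{-1/2}\le h\le b$, the unstudentized remainder is governed by how well the intensity can be estimated, and method 1 with pilot (1) is minimax optimal in rate. This separates methods 1 and 2, which share a common bound in the theory of CHP.

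We do not claim that (5), (7), or the term $L^{5/2}m^{-1}$ is optimal. The gain over the Gaussian barrier requires undersmoothing, and our proofs do not cover multivariate processes.

## APPENDIX: PROOFS

### A.1 Preliminaries

We write "whp" for "outside an event of probability $O(l^{-A})$." Here $A$ is as large as we please, and constants and constructions may depend on it. Polynomially many such statements may be combined.

Consider a Poisson process with intensity $\lambda\le Cl$. Suppose that $|f|\le a$, that $f$ vanishes outside an interval of length $Cw$, and that $lw\ge L$. Bernstein's inequality gives
$$\Big|\sum_if(X_i)-\int f\lambda\Big|\le Ca(lwL)^{1/2}\quad\text{whp}.\tag{A.1}$$
The families to which we apply (A.1) are Lipschitz in their parameters, with constants polynomial in $l$. A polynomially fine grid therefore makes the bound uniform.

Put $f_x(y)=K\{(x-y)/h\}$ and $S(x)=\sum_if_x(X_i)$. Then $Z=m^{-1/2}(S-ES)$ and $T=Z/(S/m)^{1/2}$. By (A.1), whp,
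$$\|Z\|\le CL^{1/2},\qquad cm\le S\le Cm\ \text{ on }\mathcal I_\varepsilon.\tag{A.2}$$
The same holds for the resample under method 1 when $\delta\le\frac12$.

Extend $\lambda$ and $\tilde\lambda$ continuously to the line, making them constant on each side of $[0,1]$. This changes neither $\delta$, nor $\omega$, nor the error processes on $\mathcal I_\varepsilon$. Put $\Lambda(y)=\int_0^y\lambda$.

### A.2 Coupling Two Gamma Processes

**Lemma A.1.** Let $p$ and $p^*$ be smooth positive densities on a compact interval. Suppose that $p$ is log-concave and that $\log(p^*/p)$ has oscillation at most $\eta$. Then their quantile functions differ by at most $\eta/\max p$.

*Proof.* Let $F$ and $F^*$ be the distribution functions. Their logits differ by at most $\eta$. The function $p\circ F^{-1}$ has derivative $(\log p)'\circ F^{-1}$, and so is concave. Hence $p\{F^{-1}(u)\}\ge u(1-u)\max p$. The logit of $F$ therefore has derivative at least $\max p$, which gives the result. ∎

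A *gamma process* $\Gamma$ has stationary independent increments, with $\Gamma(a)$ gamma distributed with shape $a$ and unit scale. Define $J$ by $L^2\le2^{-J}m<2L^2$. Put $t_i=2^{-J}i$ for $0\le i\le2^J$, and write $\Delta_iB=B(t_i)-B(t_{i-1})$.

**Lemma A.2.** Assume that $m\ge L^3$. Let $n,n^*\in[m/(4R),4Rm]$, and put $\theta=|n^*/n-1|$. There are gamma processes $\Gamma$ and $\Gamma^*$ such that $B(t)=n^{-1/2}\{\Gamma(nt)-nt\}$ and its starred analog satisfy, whp,
$$\max_i|B^*(t_i)-B(t_i)|\le C\theta L^2m^{-1/2}.\tag{A.3}$$
Both processes also satisfy, whp,
$$\max_i|B(t_i)|\le CL^{1/2},\qquad\sum_i|\Delta_iB|\le Cm^{1/2},\qquad\sum_i(\Delta_iB)^2\le CL.\tag{A.4}$$

*Proof.* For $a\ge L$ we have $|\Gamma(a)-a|\le C(aL)^{1/2}$ whp. This gives (A.4).

Put $Y_0=B(1)$ and $a_j=2^{-j}n$. Let $G_Q$ be the increment of $\Gamma(n\,\cdot)$ over an interval $Q$. For a dyadic interval $Q\subseteq[0,1]$ of length $2^{-j}$, $0\le j<J$, with left and right halves $Q'$ and $Q''$, put
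$$Y_Q=a_j^{1/2}(G_{Q'}-G_{Q''})/G_Q .$$
The sum and ratio of two independent gamma variables are independent. Hence $Y_0$ and the $Y_Q$ are mutually independent. Up to additive constants, their log densities are the concave functions
$$(n-1)\log(1+yn^{-1/2})-yn^{1/2}\qquad\text{and}\qquad(\tfrac12a_j-1)\log(1-y^2/a_j).$$

Each variable has second moment at most 1 and lies whp in $[-CL^{1/2},CL^{1/2}]$. On that interval, Taylor expansion shows that the derivatives of the two displayed functions with respect to $\log n$ are $O(L^{3/2}n^{-1/2})$ and $O(L^2/a_j)$, respectively. The densities conditioned to the interval have maxima bounded below, because their second moments are bounded.

Apply Lemma A.1 to the conditioned laws. Couple the remaining mass arbitrarily, and make different pairs of variables independent. Because $a_j\ge cL^2$, we obtain, whp,
$$|Y_0^*-Y_0|\le C\theta L^{3/2}m^{-1/2},\qquad|Y_Q^*-Y_Q|\le C\theta L^2/a_j\le C\theta La_j^{-1/2}.$$
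These variables determine the two processes on the grid. Complete each process using its conditional law.

The ratio $U_Q=G_Q/a_j$ is the product of $1+Y_0n^{-1/2}$ and of one factor $1\pm Y_Pa_i^{-1/2}$ for each ancestor $P$ of $Q$, at level $i<j$. Take logarithms and sum geometric series to obtain
$$U_Q+U_Q^*\le C,\qquad|U_Q^*-U_Q|\le C\theta(L/a_j)^{1/2}.$$
The value of $B$ at the midpoint of $Q$, minus the average of its values at the endpoints, equals $2^{-1-j/2}U_QY_Q$. This differs from its starred version by at most
$$C2^{-j/2}\theta La_j^{-1/2}\le C\theta Lm^{-1/2}.$$
Adding over the $J\le CL$ levels, together with the error in $Y_0$, gives (A.3). ∎

### A.3 Proof of Theorem 4.1

Condition on $\mathcal X$, and omit daggers. We construct Poisson processes with intensities $\lambda$ and $\tilde\lambda$. The conditional law of the first does not depend on $\mathcal X$, so it is a copy. If $\delta>\frac12$, take the two processes to be conditionally independent. Assume from now on that $\delta\le\frac12$.

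*Step 1: Construction.* Put $x_k=kh$ and $y_0=0$. Given $y_k$, let $n_k$ be the point of $[m/(4R),4Rm]$ nearest to $\Lambda(x_{k+1})-\Lambda(y_k)$. Define starred quantities in the same way from $\tilde\lambda$.

Given the past of both constructions, draw $\Gamma_k$ on $[0,n_k]$ and $\Gamma_k^*$ on $[0,n_k^*]$ by Lemma A.2, with standardized versions $B_k$ and $B_k^*$. Define $y_{k+1}$ by
$$\Lambda(y_{k+1})=\Lambda(y_k)+\Gamma_k(n_k).$$
Thus both constructions aim at the same next location $x_{k+1}$.

Concatenate the $\Gamma_k$ to form $\Gamma$. Each $n_k$ depends only on the earlier unstarred pieces, so the strong Markov property shows that $\Gamma$ is a gamma process. The *grid times* $n_0+\dots+n_{k-1}+n_kt_i$ are stopping times for its own filtration. The points $\Lambda^{-1}\{\Gamma(j)\}$, $j=1,2,\dots$, form a Poisson process on $(0,\infty)$ with intensity $\lambda$. The starred construction gives the resample.

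Work on the event that (A.3) and (A.4) hold for all $k\le h^{-1}+3$. Put $d_k=\Lambda(y_k)-\Lambda(x_k)$. By induction, the truncation in the definition of $n_k$ is inactive, and
$$n_k=\int_{x_k}^{x_{k+1}}\lambda-d_k,\qquad d_{k+1}=n_k^{1/2}B_k(1)=O\{(mL)^{1/2}\}.$$
With $\theta_k=|n_k^*/n_k-1|$, it follows from (A.3) and $m\ge L^3$ that
$$\theta_k\le C\delta+C|d_k^*-d_k|/m,\qquad|d_{k+1}^*-d_{k+1}|\le C\theta_k(mL)^{1/2}.$$
Hence $\theta_0\le C\delta$ and $\theta_{k+1}\le C\delta+\frac12\theta_k$. Uniformly in $k$, therefore,
$$\theta_k\le C\delta,\qquad|d_k^*-d_k|\le C\delta(mL)^{1/2}.\tag{A.5}$$

*Step 2: Reduction to the grid.* Define
$$z_k(t,v)=\Lambda^{-1}\{\Lambda(y_k)+n_kt+n_k^{1/2}v\},$$
$$\Sigma_k(x)=\sum_{i=1}^{2^J}f_x[z_k\{t_{i-1},B_k(t_{i-1})\}]\,\Delta_iB_k .$$
We claim that whp, uniformly in $x\in\mathcal I_\varepsilon$,
$$Z(x)=-\sum_k(n_k/m)^{1/2}\Sigma_k(x)+O(L^{5/2}m^{-1}).\tag{A.6}$$
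This statement concerns $\Gamma$ alone. Its proof uses only upper and lower bounds on the intensity, and so applies also to the starred process.

Fix $x$ and put $F=f_x\circ\Lambda^{-1}$. This function has Lipschitz constant $C/m$ and is supported in a subinterval of $[0,\infty)$ of length $Cm$. Put $E_j=\Gamma(j)-\Gamma(j-1)$ and
$$\zeta_j=F\{\Gamma(j)\}-\int_{\Gamma(j-1)}^{\Gamma(j)}F+F\{\Gamma(j-1)\}(E_j-1).$$
Because $E_j$ is standard exponential, $F(u+E_j)$ and $\int_u^{u+E_j}F$ have the same mean. Thus the $\zeta_j$ are martingale differences, and $|\zeta_j|\le C(E_j+E_j^2)/m$.

Whp, all spacings up to the passage of $\Gamma$ over $\Lambda(1)$ are at most $CL$. Also whp, the nonzero $\zeta_j$ occur within $Cm$ steps after the first integer time at which $\Gamma\ge\min(\operatorname{supp}F)-CL$. Truncation at $E_j\le CL$ changes the conditional means by $O(l^{-A})$. Azuma's inequality therefore gives
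$$\sum_j\zeta_j=O(L^{5/2}m^{-1/2})\quad\text{whp}.$$

Put $D(t)=\Gamma(t)-t$. Let $H_1(t)$ and $H_2(t)$ be the values of $F\circ\Gamma$ at the last integer time and the last grid time, respectively, strictly before $t$. Both are predictable, and
$$m^{1/2}Z(x)=\sum_j\zeta_j-\int H_1\,dD,\qquad\sum_kn_k^{1/2}\Sigma_k(x)=\int H_2\,dD .$$
Grid times are at most $CL^2$ apart, and whp the relevant increments of $\Gamma$ over such periods are $O(L^2)$. Hence whp $H=H_1-H_2$ is bounded by $a=CL^2/m$ and vanishes outside a time interval of length $Cm$.

Replace $H$ by $H1(|H|\le a)$. We have $-\log(1-w)-w\le w^2$ for $|w|\le\frac12$. Therefore
$$\exp\Big(q\int_0^tH\,dD-q^2\int_0^tH^2\Big)$$
is a supermartingale when $|q|a\le\frac12$. Taking $q=\pm a^{-1}(L/m)^{1/2}$ shows that whp
$$\Big|\int H\,dD\Big|\le Ca(mL)^{1/2}=O(L^{5/2}m^{-1/2}).$$
This proves (A.6) for fixed $x$. Both $Z$ and the sum in (A.6) are whp Lipschitz in $x$ with constants polynomial in $l$, so a grid gives uniformity.

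*Step 3: Comparison of locations.* Put $\kappa=\omega+\delta(L/m)^{1/2}$, so that $\kappa\le C\delta$, and put $g_k=g(x_k)$. Let $0\le t\le1$ and $|v|\le CL^{1/2}$. Both $z_k(t,v)$ and $z_k^*(t,v)$ lie within $2h$ of $x_k$, where $\tilde\lambda=g_k\lambda+O(l\omega)$. Also,
$$\int_{x_k}^{z_k(t,v)}\lambda=(1-t)d_k+t\int_{x_k}^{x_{k+1}}\lambda+n_k^{1/2}v .$$
Subtract $g_k$ times this identity from its starred version, and treat the formula for $n_k$ in the same way. By (A.5),
$$|z_k^*-z_k|\le Ch\kappa,\qquad n_k^*=g_kn_k\{1+O(\kappa)\}.\tag{A.7}$$

Now $\partial_tz_k=n_k/\lambda(z_k)$ and $\partial_vz_k=n_k^{-1/2}\partial_tz_k$. Using (A.5), (A.7), and the Lipschitz property of $\mu$, we obtain
$$|\partial_t(z_k^*-z_k)|\le Ch\kappa,\qquad|\partial_v(z_k^*-z_k)|\le Ch\delta m^{-1/2}.$$
Because $K'$ is Lipschitz, the function $\Phi=f_x\circ z_k^*-f_x\circ z_k$ satisfies
$$|\Phi|+|\partial_t\Phi|\le C\kappa,\qquad|\partial_v\Phi|\le C\delta m^{-1/2}.\tag{A.8}$$

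*Step 4: Comparison of sums.* Write $v_i=B_k(t_i)$, $v_i^*=B_k^*(t_i)$, and $\phi=f_x\circ z_k^*$. Then
$$\begin{aligned}\Sigma_k^*-\Sigma_k={}&\sum_i\phi(t_{i-1},v_{i-1}^*)\,\Delta_i(B_k^*-B_k)\\&+\sum_i\{\phi(t_{i-1},v_{i-1}^*)-\phi(t_{i-1},v_{i-1})\}\,\Delta_iB_k\\&+\sum_i\Phi(t_{i-1},v_{i-1})\,\Delta_iB_k .\end{aligned}$$

The locations $z_k^*(t_i,v_i^*)$ increase with $i$, and $f_x$ has total variation at most $C$. Summation by parts bounds the first sum by $C\max_i|v_i^*-v_i|$. The second sum has the same bound, by (A.4) and $|\partial_v\phi|\le Cm^{-1/2}$. By (A.3) and (A.5), both are $O(\delta L^2m^{-1/2})$.

For the third sum, put $\Psi(t,v)=\int_0^v\Phi(t,w)\,dw$. By (A.8),
$$\Psi(t_i,v_i)-\Psi(t_{i-1},v_{i-1})=\Phi(t_{i-1},v_{i-1})\Delta_iB_k+O\{2^{-J}\kappa L^{1/2}+\delta m^{-1/2}(\Delta_iB_k)^2\}.$$
The left side telescopes to $\Psi\{1,B_k(1)\}=O(\kappa L^{1/2})$. By (A.4), the third sum is therefore $O(\kappa L^{1/2}+\delta Lm^{-1/2})$. Thus $|\Sigma_k^*-\Sigma_k|\le C\rho$. Summation by parts also gives $|\Sigma_k|\le CL^{1/2}$.

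Only the boundedly many blocks with $|x_k-x|\le3h$ contribute to (A.6). For these, (A.7) gives $n_k^*=g(x)n_k\{1+O(\kappa)\}$. It follows that
$$\|Z^*-g^{1/2}Z\|\le C\rho .$$
This yields (3), by (A.2), $\omega\le2\delta$, and $m\ge L^3$.

Finally, $S/m=ES/m+m^{-1/2}Z$, and the mean of $S^*/m$ is $g\,ES/m+O(\omega)$. Hence
$$S^*/m=gS/m+O(\kappa+\rho m^{-1/2}).$$
By (A.2),
$$\|T^*-T\|\le C\rho+CL^{1/2}(\kappa+\rho m^{-1/2})\le C\rho,$$
which completes the proof of (2). ∎

### A.4 Proof of Theorem 4.2

*Part (a).* Divide each one-sided estimator in (1) by $l$, and consider it on the region where it is used. By Taylor's theorem, its bias is $O(b^s)$ and has Lipschitz constant $O(b^{s-1})$. By (A.1), its centered part is whp $O(r_l)$, with derivative $O(r_l/b)$. Hence whp the expression (1) is positive, and
$$\delta\le Cr_l,\qquad\omega\le Cr_l\min(1,h/b).\tag{A.9}$$

Insert these bounds in Theorem 4.1. The moments of $\|Z^*\|$ and $\|Z^\dagger\|$ grow at most polynomially in $l$. By the Cauchy–Schwarz inequality, the exceptional event is negligible when $A$ is large. This proves (4).

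For (5), it remains to absorb the term $r_lL^2m^{-1/2}$. It is at most $L^{5/2}m^{-1}$ if $h\le b$, and at most $r_lL^{1/2}$ in every case. The last assertion follows from $L^2l^{-1/2}=o(r_l)$.

*Part (b).* Put $k=\lfloor(16b)^{-1/2}\rfloor$. Choose points $z_{ij}$, $1\le i,j\le k$, in $[\frac14,\frac34]$ and at least $4b$ apart. Let $0\le\varphi\le1$ be smooth, equal to 1 on $[-1,1]$, and supported in $(-2,2)$. For $w\in\{1,\dots,k\}^k$, put
$$\mu_w(x)=1+\gamma r_l\sum_{i=1}^k\varphi\{(x-z_{i,w_i})/b\}.$$
These functions belong to $\mathcal H_s$ if $\gamma>0$ is a small constant.

A Hamming ball of radius $k/2$ contains at most $2^kk^{k/2}$ words. Greedy selection gives a set $\mathcal W$ of words, any two of which differ in more than $k/2$ places, with
$$\log|\mathcal W|\ge k\log(k^{1/2}/2)\ge ckL .$$
The Kullback–Leibler divergence between any two of the corresponding data distributions is at most
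$$l\int(\mu_w-\mu_{w'})^2\le8\gamma^2kL .$$
By Fano's inequality (Tsybakov 2009, chap. 2), every estimator of $w$ errs, for some $w\in\mathcal W$, with probability at least $1-(8\gamma^2kL+\log2)/\log|\mathcal W|$. Fix $\gamma$ so that this exceeds $\frac12$.

Let $P_w$ be the law of $Z$ under $\mu_w$. For two laws, let $d$ be the infimum of $E\|Z-Z'\|$ over their couplings. Given distinct $w,w'\in\mathcal W$, put
$$V=\max\{|Z(z_{i,w_i})|:w_i\ne w_i'\}.$$
Because $h\le b$, the law of $V$ under $\mu_w$ is the same as under $\mu\equiv1+\gamma r_l$. Its law under $\mu_{w'}$ is the same as under $\mu\equiv1$.

In the latter case, $V$ is the maximum of more than $k/2\ge l^c$ independent, identically distributed variables. The Berry–Esseen error for each $Z(z_{i,w_i})$ is $O(m^{-1/2})=O(l^{-1/4})$. Hence each exceeds $c_1L^{1/2}$ with probability at least $2/k$, if $c_1$ is small. It follows that $E_{w'}V\ge cL^{1/2}$.

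Apply (2) with $\mu\equiv1$ and the nonrandom ratio $g\equiv1+\gamma r_l$, for which $\omega=0$. Treating the exceptional event as in part (a), we obtain
$$E_wV=(1+\gamma r_l)^{1/2}E_{w'}V+o(r_l).$$
Because $V$ is a 1-Lipschitz function of $Z$, this gives $d(P_w,P_{w'})\ge2c_2r_lL^{1/2}$ for some $c_2>0$.

Let $\hat P$ be the conditional law supplied by a resampling scheme, and estimate $w$ by minimizing $d(\hat P,P_w)$. An error implies that $d(\hat P,P_w)\ge c_2r_lL^{1/2}$. Conditional on $\mathcal X$, the pair $(Z^*,Z^\dagger)$ is a coupling of $\hat P$ and $P_w$. Therefore, for some $w$,
$$E\|Z^*-Z^\dagger\|\ge E\,d(\hat P,P_w)\ge\tfrac12c_2r_lL^{1/2}.\qquad∎$$

### A.5 Proof of Theorem 4.3

Put $a=m^{-1/2}f_x\ge0$. The characteristic function of a Poisson integral gives
$$E\sin Z(x)=-\exp\Big\{-\int(1-\cos a)\lambda\Big\}\,\sin\Big\{\int(a-\sin a)\lambda\Big\}.$$
The first integral is bounded, and the second is of exact order $m^{-1/2}$. Part (a) follows because $E\sin Y=0$ and the sine is 1-Lipschitz.

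Under method 2, $|E(e^{iZ^*(x)}\mid\mathcal X)|=e^{-V}$, where $V=\sum_j\{1-\cos a(X_j)\}$. This variable has bounded mean and variance of exact order $m^{-1}$. It is asymptotically normal, by Lyapunov's criterion. Hence $E|e^{-V}-q|\ge cm^{-1/2}$ for every constant $q$. If $Y$ is independent of $\mathcal X$ and $q=|Ee^{iY}|$, then $E|Z^*(x)-Y|\ge E|e^{-V}-q|$. This proves part (b). ∎

### A.6 Proof of Theorem 4.4

We need anti-concentration on scales finer than Gaussian approximation can resolve.

**Lemma A.3.** Assume that $\mu\in\mathcal H_1$, and let $M$ be the supremum over $\mathcal I_\varepsilon$ of $T$, $-T$, or $|T|$. For each $A>0$, uniformly in $u$ and $\eta>0$,
$$P(u<M\le u+\eta)\le C\eta L^{1/2}+O(l^{-A}).$$

*Proof.* We may assume that $\eta\le L^{-1/2}$. Consider $T$ first. Divide $\mathcal I_\varepsilon$ into consecutive cells of length $h$, the last possibly shorter, and let $M_k$ be the supremum over cell $k$.

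Fix a point $z$ in that cell. Let $\psi$ be smooth and supported in $[-4,4]$, with $\psi(w)=-w$ for $|w|\le3$. For small $|t|$, move each point $y$ of the process to $y+th\psi\{(y-z)/h\}$. Let $S_t$ be the resulting kernel sum. For $x$ in the cell,
$$ES_t(x)=(1-t)^{-1}\int f_x(y)\,\lambda\{z+(y-z)/(1-t)\}\,dy .$$
The derivative in $t$ is at least $cm-Cmh$, because $\mu$ is Lipschitz.

By (A.1) and $m/L\to\infty$, whp we have $\partial_tS_t\ge cm$ and $cm\le S_t\le Cm$, uniformly in $x$ in the cell and in small $t$. Then $(S_t-ES_0)/S_t^{1/2}$ has derivative at least $cm^{1/2}$. Taking $t=C\eta m^{-1/2}$ therefore raises $M_k$ by at least $\eta$.

The moved points form a Poisson process with an intensity $\lambda_t$. The function $\log(\lambda_t/\lambda)$ is bounded by $Ct$ and vanishes outside an interval of length $8h$. Under the new law, the log-likelihood ratio has mean $O(t^2m)$. By (A.1), it is whp at most
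$$C\{t^2m+t(mL)^{1/2}\}\le C\eta L^{1/2}.$$
Consequently $P(M_k>u)\le(1+C\eta L^{1/2})P(M_k>u+\eta)+O(l^{-A-1})$, or equivalently,
$$P(u<M_k\le u+\eta)\le C\eta L^{1/2}P(M_k>u+\eta)+O(l^{-A-1}).\tag{A.10}$$

Within a residue class of $k$ modulo 3, the $M_k$ are independent. The probability that their maximum lies in $(u,u+\eta]$ is at most
$$\sum_kP(u<M_k\le u+\eta)\prod_{j\ne k}P(M_j\le u+\eta).$$
By (A.10), this is at most $C\eta L^{1/2}$ times the probability that exactly one of them exceeds $u+\eta$, plus $O(l^{-A})$. Add over the three classes. For $-T$, reverse the sign of $t$. The case of $|T|$ follows from the other two. ∎

Now condition on data satisfying (A.9). Suppose that $T^*$ and $T^\dagger$ can be coupled so that their suprema, and also their infima, differ by at most $\eta$ outside an event of probability $\pi$. By Lemma A.3, the left side of (6) is at most
$$\pi+C\eta L^{1/2}+O(l^{-A}).\tag{A.11}$$

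Theorem 4.1, with the simplification used for (5), gives the bound $C\{(h/b)r_lL+L^3m^{-1}\}$. That bound is trivial if $m<L^3$. Theorem 4.1 also gives the bound $Cr_lL$ when $h\ge l^{-1/2}$. To prove (6), it remains to obtain the bound $Cr_lL$ when $h<l^{-1/2}$.

For this we use a different coupling. Define $\tau_0$ by
$$\int_\varepsilon^{\tau_0(y)}\tilde\lambda=\int_\varepsilon^y\lambda,$$
and define $\tau_1$ in the same way with $1-\varepsilon$ in place of $\varepsilon$. Each map carries the intensity $\lambda$ to $\tilde\lambda$ and fixes one endpoint of $\mathcal I_\varepsilon$. On $[-1,2]$ we have $|\tau_j(y)-y|\le Cr_l$. Because $\mu$ is Lipschitz, it follows that
$$\tau_j'(y)=\lambda(y)/\tilde\lambda\{\tau_j(y)\}=1+O(r_l).$$

Fix $z\in\mathcal I_\varepsilon$, and let $\beta$ be a large multiple of $r_l$. Note that $h=o(\beta)$. Move the points of the copy that lie below $z-\beta$ by $\tau_0$, and those above $z+\beta$ by $\tau_1$. Discard the rest, and fill the gap between the two images with an independent Poisson process of intensity $\tilde\lambda$. The result has the law of the resample.

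For $x\in\mathcal I_\varepsilon$ with $x\le z-2\beta$,
$$S^*\{\tau_0(x)\}=\sum_iK[\{\tau_0(x)-\tau_0(X_i^\dagger)\}/h].$$
The summand differs from $f_x(X_i^\dagger)$ by at most $Cr_l$, and only when $|X_i^\dagger-x|\le2h$. By (A.1), whp, uniformly in such $x$,
$$|Z^*\{\tau_0(x)\}-Z^\dagger(x)|\le Cr_lL^{1/2},\qquad|S^*\{\tau_0(x)\}-S^\dagger(x)|\le Cr_lm .$$
By (A.2), $|T^*\{\tau_0(x)\}-T^\dagger(x)|\le Cr_lL^{1/2}$. The same holds with $\tau_1$ for $x\ge z+2\beta$.

The images of these two ranges of $x$ lie in $\mathcal I_\varepsilon$, and they cover all of its points at distance more than $3\beta$ from $z$. Thus whp the suprema and the infima agree to within $Cr_lL^{1/2}$, unless the leftmost maximizer or minimizer of $T^*$ or $T^\dagger$ lies within $3\beta$ of $z$. (Define these locations arbitrarily if a kernel sum vanishes somewhere.)

The marginal laws of the four locations do not depend on $z$. Averaging over $z\in\mathcal I_\varepsilon$ shows that, for some $z$, the exceptional probability is at most $C\beta$. Now (A.11) gives the bound $Cr_lL$, and (6) is proved.

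Let $F$ be the distribution function of $\|T\|$. By (6), whp
$$F^{-1}(\alpha-Ce_l)\le\hat t\le F^{-1}(\alpha+Ce_l),$$
where a bound is omitted if its argument lies outside $(0,1)$. By Lemma A.3, the jumps of $F$ are $O(l^{-A})$. On the event (A.2), the band covers $E\hat\lambda$ exactly when $\|T\|\le\hat t$. This proves (7).

Finally, symmetry of $K$ gives $\|E\hat\lambda-\lambda\|\le Clh^{\min(s,2)}$. Centering at $\lambda$ therefore changes $\|T\|$ by at most $Cm^{1/2}h^{\min(s,2)}$ whp. Lemma A.3, applied at the two nonrandom bounds for $\hat t$, gives the last assertion. ∎
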